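# Nonnegative Haar-Fisz Volatility Estimation and a Critical Jump Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Haar-Fisz method estimates a piecewise constant volatility by shrinking the Haar coefficients of the squared returns, and the resulting variance estimate can be negative. We determine all level-dependent Haar-Fisz shrinkage rules whose output is nonnegative for every data set, and we find what this requirement costs. The cost is measured by the mean-square error at a fixed non-constant step function, averaged over cyclic shifts of the time origin, with independent sub-Gaussian innovations.

With $N$ observations, the best rate is $N^{-1/2}$ for nonnegative hard thresholding and $N^{-2/3}$ for nonnegative soft thresholding. If the innovations have a density, $N^{-2/3}$ is also the best rate for any nonnegative term-by-term rule that sees only the Haar coefficient. The Fisz ratio removes this barrier. A slightly bent version of hard Haar-Fisz thresholding is always nonnegative, and its error is $O(\log N/N)$ if no jump changes the variance by a factor greater than $2\sqrt2-1$. If some jump does, the least error among nonnegative Haar-Fisz rules is asymptotic to $\Gamma\log^2N/N$ for an explicit $\Gamma>0$, and the same estimator attains it.

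**Keywords:** Exact Asymptotic Risk; Haar Wavelets; Nonnegative Estimators; Piecewise Constant Volatility; Wavelet Shrinkage.

## 1 Introduction

An estimate of the volatility, or local variance, of a series of log-returns is commonly put to three uses:

1. The returns are divided by its square root to form residuals.
2. It is inserted into a likelihood.
3. It is extrapolated as a forecast of future variance.

Each use needs a positive estimate, and wavelet shrinkage does not guarantee one. For example, deleting the coarse Haar detail of the vector $(0,3,1,0)$ and keeping the two fine details gives $(-1/2,\,5/2,\,3/2,\,1/2)$.

Fryzlewicz, Sapatinas & Subba Rao (2006), henceforth FSS, model log-returns as independent variables with a piecewise constant variance. They threshold each Haar coefficient of the squared returns according to its ratio to the matching scaling coefficient, and then invert the ordinary Haar transform. For Gaussian returns they obtain the mean-square rate $N^{-1+\delta}$, for any $\delta\in(0,1)$. Their data analysis takes square roots of the estimate, but its sign is not examined. Later developments of the method concentrate on risk bounds and variance stabilisation (see, e.g., Fryzlewicz & Nason, 2006; Fryzlewicz, 2008, 2018). The usual benchmark for thresholding a step function is the rate $\log^2N/N$, obtained by Donoho & Johnstone (1994) in Gaussian regression with no sign constraint.

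Nonnegative wavelet estimators are usually obtained by changing the form of the estimator. One can square an estimate of the square root (Pinheiro & Vidakovic, 1997; Penev & Dechevsky, 1997; Aya-Moreno *et al.*, 2018), use a positive linear kernel (Walter & Shen, 1999), or multiply estimated splitting ratios down the dyadic tree (Kolaczyk, 1999; Timmermann & Nowak, 1999). Closest to our question are the stability conditions of Mrázek *et al.* (2005) for shift-invariant Haar shrinkage at a single scale. We know of no earlier description of the nonlinear multiscale rules that preserve nonnegativity, or of their best possible risk.

We therefore ask when the algorithm of FSS is certain to return a variance, and how accurate it can then be. Our contributions are:

- a necessary and sufficient condition for nonnegativity, valid for arbitrary level-dependent shrinkage functions;
- the best rates of nonnegative hard and soft Haar-Fisz thresholding, and of all nonnegative term-by-term rules that use the Haar coefficient alone;
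- a nonnegative Haar-Fisz estimator, computable in $O(N)$ operations, that meets the benchmark $\log^2N/N$;
- the critical variance ratio $2\sqrt2-1$ above which nonnegativity costs a Haar-Fisz rule a logarithmic factor, with the exact constant in the risk.

The characterisation is deterministic. The risk results assume sub-Gaussian innovations, with a density in the case of rules that use the Haar coefficient alone. The lower bounds concern term-by-term rules and the risk averaged over the time origin.

Section 2 sets up the problem and shows that negative estimates occur within the model. Section 3 contains the characterisation and the new estimator, and Section 4 gives the optimal rates. Section 5 concludes. All proofs are in the three appendices.

## 2 The model and motivation

### 2.1 The model and the shrinkage rules

Let $N=2^J$ with $J\ge3$. We observe

$$X_t=g_t^{1/2}Z_t,\qquad t=1,\dots,N,$$

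where $(g_t)$ is the deterministic volatility. Put $Y_t=X_t^2$, and let $\bar Y$ be the mean of the $Y_t$.

**Assumption 2.1** *The $Z_t$ are iid, with $\mathbb EZ_t=0$, $\mathbb EZ_t^2=1$ and $v:=\operatorname{Var}Z_t^2\in(0,\infty)$. For some $\kappa>0$ and all integers $p\ge3$,*

$$\mathbb E|Z_t^2-1|^p\le \tfrac12\,p!\,v\,\kappa^{p-2}.$$

Such a $\kappa$ exists exactly when $Z_t$ is sub-Gaussian.

For $0\le j<J$, put $m_j=2^{J-j}$. The block $(j,k)$, $1\le k\le2^j$, is the set $\{(k-1)m_j+1,\dots,km_j\}$. If $S^L$ and $S^R$ are the sums of $Y_t$ over its left and right halves, set

$$s_{j,k}=\frac{S^L+S^R}{\sqrt{m_j}},\qquad d_{j,k}=\frac{S^L-S^R}{\sqrt{m_j}},\qquad f_{j,k}=\frac{d_{j,k}}{s_{j,k}}\in[-1,1],$$

with $0/0=0$. A *rule* replaces each $d_{j,k}$ by an estimate $\hat\mu_{j,k}$ of its mean, retains $s_{0,1}$, and inverts the Haar transform to produce $(\hat g_t)$. We consider two kinds.

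- A *Haar-Fisz rule* has $\hat\mu_{j,k}=s_{j,k}\,\eta_j(f_{j,k})$.
- A *classical rule* has $\hat\mu_{j,k}=\zeta_{j,k}(d_{j,k})$.

Here $\eta_j:[-1,1]\to\mathbb R$ and $\zeta_{j,k}:\mathbb R\to\mathbb R$ are arbitrary non-random Borel functions, which may depend on $N$. Haar-Fisz rules are precisely the level-dependent functions of $(s_{j,k},d_{j,k})$ that commute with a change of units. FSS use the two thresholding rules

$$\eta_j(u)=u\,\mathbb I(|u|>\lambda_j)\quad\text{(hard)},\qquad \eta_j(u)=\operatorname{sgn}(u)(|u|-\lambda_j)_+\quad\text{(soft)}.$$

In these two rules a threshold above 1 acts in the same way as 1, so we take $\lambda_j\in[0,1]$.

We call a rule *nonnegative* if $\min_t\hat g_t\ge0$ for every $Y\in[0,\infty)^N$.

### 2.2 Negative estimates of volatility

Negative estimates are not confined to improbable data. The next result uses the mean-square thresholds of FSS at every level.

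**Proposition 2.1** *Suppose that Assumption 2.1 holds, and let $\lambda_j=\min\{1,\,2(\log N/m_j)^{1/2}\}$. There are volatility vectors, depending on $N$, with four jumps and values in $[10^{-3},3]$, for which $\mathbb P(\min_t\hat g_t<0)\to1$ under both hard and soft thresholding.*

## 3 A nonnegativity theory for Haar-Fisz rules

### 3.1 The nonnegative rules

**Theorem 3.1** *A Haar-Fisz rule is nonnegative if and only if there are numbers $0\le V_0\le V_1\le\dots\le V_J\le1$ such that*

$$|\eta_j(u)-(1-V_{j+1})u|\le V_{j+1}-V_j\qquad\text{for all } |u|\le1,\ 0\le j<J. \tag{1}$$

*If (1) holds, then $\hat g_t\ge V_0\bar Y$ for all $t$.*

Thus each $\eta_j$ lies in a tube around a linear function. The radii of the tubes sum to at most one, and nonlinearity at one level lowers the slope at that level and at all finer ones.

**Remark 3.1** Call a rule *one-step* if, for some $j$, it keeps all levels coarser than $j$, applies a function bounded in absolute value by 1 at level $j$, and deletes all finer levels. Such a rule satisfies (1) with $V_i=\mathbb I(i>j)$.

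Conversely, the proof of Theorem 3.1 allows $V_J=1$, and lowering $V_0$ to 0 preserves (1). Then (1) says that $\eta_j(u)=(1-V_{j+1})u+(V_{j+1}-V_j)\phi_j(u)$ with $|\phi_j|\le1$. Hence *the nonnegative Haar-Fisz rules are exactly the convex combinations of one-step rules*, with weights $V_{j+1}-V_j$.

**Corollary 3.1** *Hard thresholding is nonnegative if and only if $\lambda_j<1$ implies $\lambda_i=0$ for all $i<j$. Soft thresholding is nonnegative if and only if*

$$(1-\lambda_j)\prod_{i<j}(1+\lambda_i)\le1\qquad\text{for every } j. \tag{2}$$

For small thresholds, (2) asks roughly that each one exceed the sum of its predecessors. This forces growth by a factor of 2 per level, whereas the noise in $f_{j,k}$ grows only by a factor of $\sqrt2$.

### 3.2 A nonnegative estimation algorithm

Put

$$u_*=1-\frac1{\sqrt2},\qquad \rho_*=\frac{1+u_*}{1-u_*}=2\sqrt2-1.$$

Take any positive thresholds with $\lambda_{j+1}\ge\sqrt2\,\lambda_j$. The algorithm has three steps.

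1. Compute $s_{j,k}$ and $f_{j,k}$.
2. Call level $j$ *active* if $\lambda_j\le u_*$. At inactive levels set $\hat\mu_{j,k}=0$. At active levels set $\hat\mu_{j,k}=s_{j,k}\eta_j^+(f_{j,k})$, where

$$\eta_j^+(u)=u\,\mathbb I(|u|>\lambda_j)-\frac{\lambda_j}{u_*}\operatorname{sgn}(u)\,(|u|-u_*)_+ . \tag{3}$$

3. Invert the Haar transform, and call the result $\hat g^+$.

At an active level, this differs from hard thresholding only on blocks whose two half-sums are in a ratio greater than $\rho_*$. For the risk bounds we use

$$\lambda_j=\sqrt{\frac{2v\ell_j}{m_j}}+(2v+4\kappa)\frac{\ell_j}{m_j},\qquad \ell_j=j\log2+2\log J, \tag{4}$$

which satisfies the growth condition. Write $R_N(\hat g)=N^{-1}\sum_t\mathbb E(\hat g_t-g_t)^2$.

**Theorem 3.2** *(a) For all positive thresholds with $\lambda_{j+1}\ge\sqrt2\,\lambda_j$ and all data,*

$$\min_t\hat g_t^+\ge2^{-1/2}\min(1,\lambda_0/u_*)\,\bar Y .$$

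*(b) Suppose that Assumption 2.1 holds and that the thresholds are given by (4). If $(g_t)$ is constant, then $\hat g^+\equiv\bar Y$ with probability at least $1-2/J$. If $(g_t)$ has at most $M$ jumps and $0<g_t\le B$, then*

$$R_N(\hat g^+)\le C B^2(M+1)\frac{\log^2N}{N},$$

*where $C$ depends only on $v$ and $\kappa$.*

The estimate is therefore strictly positive unless every return is zero. It also retains the noise-free reconstruction property of FSS.

## 4 The cost of nonnegativity

We now fix the volatility function.

**Assumption 4.1** *$g_t=g(t/N)$, where $g$ is a positive, non-constant, left-continuous step function of period 1. It has $M<\infty$ jumps per period, and the $i$th joins the values $a_i<b_i$, in either order.*

A difference between the two ends of the observation interval thus counts as a jump. A jump at a dyadic point is invisible to almost all Haar coefficients, so the risk at one position of the time origin can be accidentally small. We let $\bar R_N(\hat g)$ be the average of $R_N(\hat g)$ over the $N$ cyclic shifts of $(g_t)$.

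In the infima below, the rule may depend on $g$ and on the law of $Z_t$, but not on the shift. Every lower bound for $\bar R_N$ also holds for the least favourable shift. We write $\asymp$ for equality up to positive constant factors as $N\to\infty$.

### 4.1 Thresholding rules and classical rules

**Theorem 4.1** *Suppose that Assumptions 2.1 and 4.1 hold.*

*(a) Over nonnegative hard Haar-Fisz thresholding rules, $\inf\bar R_N\asymp N^{-1/2}$.*

*(b) Over nonnegative soft Haar-Fisz thresholding rules, $\inf\bar R_N\asymp N^{-2/3}$.*

*(c) If $Z_t$ has a density, then over all nonnegative classical rules, $\inf\bar R_N\asymp N^{-2/3}$.*

Part (c) requires no continuity, monotonicity or symmetry of the shrinkage functions. Together with Theorem 3.2, it gives the Fisz ratio a role besides variance stabilisation: access to $s_{j,k}$ allows a term-by-term rule to be both nonnegative and near-parametric.

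### 4.2 The critical jump ratio

Define

$$\Gamma=\frac{16+11\sqrt2}{84\log2}\;v\sum_{i=1}^M\frac{(b_i-\rho_*a_i)_+^3}{b_i-a_i}.$$

**Theorem 4.2** *Suppose that Assumptions 2.1 and 4.1 hold, and let $\hat g^+$ use the thresholds (4).*

*(a) If $b_i/a_i\le2\sqrt2-1$ for every $i$, then $\bar R_N(\hat g^+)=O(\log N/N)$.*

*(b) If $b_i/a_i>2\sqrt2-1$ for some $i$, then*

$$\inf_{\hat g}\bar R_N(\hat g)\sim\bar R_N(\hat g^+)\sim\Gamma\,\frac{\log^2N}{N},$$

*where the infimum is over all nonnegative Haar-Fisz rules.*

*(c) Without the nonnegativity constraint, a hard thresholding rule attains $\bar R_N=O(\log N/N)$ whatever the ratios $b_i/a_i$. If $Z_t$ is Gaussian, the infimum of $\bar R_N$ over all Haar-Fisz rules is $\asymp\log N/N$.*

The estimator $\hat g^+$ uses no knowledge of $g$. In case (b), it nevertheless matches the best nonnegative Haar-Fisz rule designed for $g$, including the constant.

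**Remark 4.1** The critical value can be read from (1). Suppressing the noise at level $j$ needs a tube of radius about $\lambda_j$, so the economical choice lets $V_j$ grow by a factor of $\sqrt2$ per level. The tube contains the identity function exactly on $|u|\le1-V_j/V_{j+1}$, which is then $|u|\le u_*$. A jump from $a$ to $b$ produces Fisz ratios up to $(b-a)/(b+a)$. This exceeds $u_*$ exactly when $b/a>\rho_*$.

**Remark 4.2** The translation-invariant version of $\hat g^+$ (Coifman & Donoho, 1995) is also nonnegative. By convexity, its risk at the unshifted $g$ is at most $\bar R_N(\hat g^+)$.

## 5 Concluding remarks

No choice of thresholds makes either rule of FSS both nonnegative and near-parametric in averaged risk. The bend in (3) achieves both. For Gaussian returns, nonnegativity leaves the best rate of a Haar-Fisz rule unchanged up to the variance ratio $2\sqrt2-1$, and multiplies it by $\log N$ beyond that ratio.

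The lower bounds do not cover estimators that couple different coefficients. In particular, replacing negative values by zero never increases squared error, although it leaves the residuals undefined at those times. Our risk bounds also use a stronger tail assumption than those of FSS, which allow Laplace innovations. Theorem 3.1, Corollary 3.1 and Theorem 3.2(a) involve no model for the returns.

## A Nonnegativity of Haar-Fisz rules

Fix a time $t$, and let $I_0\supset I_1\supset\dots\supset I_J=\{t\}$ be the dyadic blocks containing it. Let $A_j$ be the mean of $Y$ over $I_j$. For $j<J$, let $u_j$ be the Fisz ratio of $I_j$, and let $\epsilon_j$ be $+1$ or $-1$ according as $I_{j+1}$ is the left or right half of $I_j$. Then

$$A_{j+1}=A_j(1+\epsilon_ju_j),\qquad \hat g_t=A_0+\sum_{j=0}^{J-1}\epsilon_jA_j\,\eta_j(u_j). \tag{5}$$

Every choice of $A_0\ge0$, $\epsilon_j\in\{\pm1\}$ and $u_j\in[-1,1]$ can be realised in (5). The signs determine $t$. We then take $Y_t=A_J$ and $Y=A_j(1-\epsilon_ju_j)$ on $I_j\setminus I_{j+1}$. When $A_j=0$, the value of $u_j$ is immaterial.

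**Proof of Theorem 3.1.** If (1) holds, then for either sign $\epsilon$,

$$\epsilon\,\eta_j(u)\ge(1-V_{j+1})(1+\epsilon u)-(1-V_j).$$

Multiplying by $A_j$ and summing in (5), we get

$$\hat g_t\ge A_0+(1-V_J)A_J-(1-V_0)A_0\ge V_0\bar Y.$$

For the converse we use a value function, as in the study of martingale transforms by Burkholder (1984). Put $W_J=0$ and

$$W_j=\sup\Big\{-\sum_{i=j}^{J-1}\epsilon_i\eta_i(u_i)\prod_{l=j}^{i-1}(1+\epsilon_lu_l)\Big\},$$

where the supremum is over all signs and all $u_i\in[-1,1]$. Nonnegativity and (5) give $W_0\le1$. Taking $u_j=0$ and a suitable $\epsilon_j$ gives $W_j\ge W_{j+1}$, so all $W_j$ lie in $[0,1]$. Fixing $(\epsilon_j,u_j)=(\epsilon,u)$ and optimising over the other variables gives

$$W_j\ge-\epsilon\,\eta_j(u)+(1+\epsilon u)W_{j+1}.$$

Using both signs, we obtain $|\eta_j(u)-W_{j+1}u|\le W_j-W_{j+1}$. This is (1) with $V_j=1-W_j$. □

**Proof of Corollary 3.1.** Put $P_j=\prod_{i<j}(1+\lambda_i)$. In (5), take $A_0=1$, all signs positive, $u_i=\lambda_i$ for $i<j$, and $u_j=-1$. The soft estimate equals $1-(1-\lambda_j)P_j$. If $\lambda_j<1$, the hard estimate equals $1-P_j$. Both conditions are therefore necessary.

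A hard rule satisfying the stated condition is a one-step rule, so it is nonnegative.

For the soft rule, set $W_J=0$ and $W_j=\max\{1-\lambda_j,\,(1+\lambda_j)W_{j+1}\}$. This sequence is nonincreasing, and $W_0=\max_j(1-\lambda_j)P_j\le1$ by (2). The function $\eta_j(u)-W_{j+1}u$ is odd. On $[0,1]$ it falls from 0 to $-\lambda_jW_{j+1}$ and then rises to $1-\lambda_j-W_{j+1}$. Its absolute value is thus at most $W_j-W_{j+1}$, and (1) holds with $V_j=1-W_j$. □

**Proof of Theorem 3.2(a).** Take $V_{j+1}=\min(1,\lambda_j/u_*)$ and $V_0=V_1/\sqrt2$. At an inactive level, the left side of (1) is zero.

At an active level, $V_j\le V_{j+1}/\sqrt2$, so $V_{j+1}-V_j\ge u_*V_{j+1}=\lambda_j$. The left side of (1) equals $(1-V_{j+1})|u|$ if $|u|\le\lambda_j$, and $V_{j+1}\min(|u|,u_*)$ otherwise. Both are at most $\lambda_j$, so Theorem 3.1 applies. □

**Proof of Proposition 2.1.** For large $N$, choose $j$ with $\lambda:=\lambda_j\in(0.07,0.1]$. Then $m_j\asymp\log N$, $\lambda_{j-1}=\lambda/\sqrt2$ and $\lambda_{j-2}=\lambda/2$. Consider the blocks containing $t=1$.

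Let the volatility be 1 outside $I_{j-2}$. Let it be constant on $I_{j+1}$ and on each $I_i\setminus I_{i+1}$, $j-2\le i\le j$. Choose these constants so that its means over $I_{j-2},I_{j-1},I_j,I_{j+1}$ are, respectively,

$$1,\qquad 1+0.49\lambda,\qquad P:=(1+0.49\lambda)(1+0.7\lambda),\qquad P/1000.$$

This vector has four jumps and values in $[10^{-3},3]$.

The mean of $\hat g$ over $I_{j+1}$ is $A_0+\sum_{i\le j}A_i\eta_i(u_i)$, and $A_0=1+o_P(1)$. For $i<j-2$ we have $|A_i\eta_i(u_i)|\le|A_{i+1}-A_i|$, where $A_{i+1}-A_i$ has mean zero and variance $O(1/m_i)$. These terms therefore sum to $o_P(1)$.

By Chebyshev's inequality, $(u_{j-2},u_{j-1},u_j)=(0.49\lambda,\,0.7\lambda,\,-0.999)+o_P(1)$. The first two coefficients are deleted with probability tending to one. Under either rule, the mean of $\hat g$ over $I_{j+1}$ is then at most $1-P(0.999-\lambda)+o_P(1)$. Finally,

$$P(0.999-\lambda)\ge(1+1.19\lambda)(0.999-\lambda)>1.005\qquad\text{for }0.07\le\lambda\le0.1.\qquad\square$$

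## B Risk of the nonnegative estimator

### B.1 Preliminaries

We use three standard results on independent centred variables $\xi_i$.

- *Bernstein's inequality* (Boucheron *et al.*, 2013, Theorem 2.10). Suppose that $\sum\mathbb E\xi_i^2\le w$ and $\sum\mathbb E|\xi_i|^p\le p!\,w\,b^{p-2}/2$ for all integers $p\ge3$. Then $\mathbb P(\sum\xi_i\ge\sqrt{2wx}+bx)\le e^{-x}$ for $x>0$.
- *Moderate deviations* (Dembo & Zeitouni, 1998, Theorem 3.7.1). Suppose that the $\xi_i$ are iid, with variance $w>0$ and a moment generating function finite near zero. If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then $\log\mathbb P(n^{-1/2}\sum_{i\le n}\xi_i\ge x_n)\sim-x_n^2/(2w)$.
- *Prohorov's theorem* (Prohorov, 1952). If the $\xi_i$ are iid with a density and finite variance, then $n^{-1/2}\sum_{i\le n}\xi_i$ converges to its normal limit in total variation.

Positive constants $c,C$ may change from line to line. They may depend on $g$ and the law of $Z_t$, except in Lemma B.1 and the proof of Theorem 3.2(b), where they depend only on $v$ and $\kappa$.

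A *window* is a set of $m=m_j$ cyclically consecutive times. We define its $s,d,f$ as for a block, and put $\mu=\mathbb Ed$ and $\nu=\mathbb Es$. If $g_t\le B$, then

$$|\mu|\le\nu\le B\sqrt m,\qquad\operatorname{Var}d=\operatorname{Var}s\le vB^2.$$

A window is *flat* if $g_t$ is constant on it. If that constant is 1, then $d$ is a normalised sum of $m/2$ iid centred variables of variance $v$.

**Lemma B.1** *On a flat window, $\|d\|_p\le CBp$ for $p\ge2$. For every $\ell>0$,*

$$\mathbb P\Big(|f|>\sqrt{2v\ell/m}+(2v+4\kappa)\ell/m\Big)\le2e^{-\ell}.$$

*In particular, $\mathbb P(|f|>\lambda)\le2e^{-cm\lambda^2}$ for $0\le\lambda\le1$.*

**Proof.** Bernstein's inequality gives $\mathbb P\{|d|>B(\sqrt{2vx}+\kappa x)\}\le2e^{-x}$, which implies the moment bound.

Write $\tau=\sqrt{2v\ell/m}$, $c_1=2v+4\kappa$ and $\lambda=\tau+c_1\ell/m$. We may assume that $\lambda\le1$. The event $f>\lambda$ implies

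$$(1-\lambda)\sum_{\rm left}(Z_t^2-1)-(1+\lambda)\sum_{\rm right}(Z_t^2-1)>m\lambda.$$

Bernstein's inequality applies with $w=mv(1+\lambda^2)$ and $b=2\kappa$. It bounds the probability by $e^{-\ell}$, because

$$\tau\sqrt{1+\lambda^2}+\frac{2\kappa\ell}m\le\tau+\frac{\tau\lambda}2+\frac{2\kappa\ell}m\le\tau+\Big(v+\frac{c_1}2+2\kappa\Big)\frac\ell m=\lambda.$$

The other tail is symmetric. The last assertion holds because $\lambda\le1$ implies $\lambda\le C\sqrt{\ell/m}$. □

For a rule that uses the same function throughout each level, let $r_j(I)=\mathbb E(\hat\mu-\mu)^2$ be the error of its level-$j$ function on the window $I$. As the shift varies, each block runs through all $N$ windows of its length. Parseval's identity gives

$$N\bar R_N=\operatorname{Var}s_{0,1}+\sum_{j=0}^{J-1}(F_j+E_j), \tag{6}$$

where $F_j$ and $E_j$ are $m_j^{-1}\sum_Ir_j(I)$, summed over flat and non-flat windows respectively.

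Under Assumption 4.1, there is a fixed $j_0\ge1$ with the following property for large $N$. At each level $j\ge j_0$, at least half the windows are flat, and no window contains two jumps.

The $i$th jump then lies in $m-1$ windows, indexed by the number $l=1,\dots,m-1$ of their points at which $g_t=b_i$. With $z=l/m$,

$$|\mu|=\sqrt m\,\delta_i(z),\qquad\nu=\sqrt m\,h_i(z), \tag{7}$$

where

$$\delta_i(z)=(b_i-a_i)\min(z,1-z),\qquad h_i(z)=a_i+(b_i-a_i)z.$$

Put

$$\beta_i=(\delta_i-u_*h_i)_+,\qquad K=\sum_i\int_0^1\beta_i^2 .$$

The graph of $\beta_i$ is a triangle of height $(b_i-\rho_*a_i)_+/(2\sqrt2)$, with slopes $(b_i-a_i)(1-u_*)$ and $-(b_i-a_i)(1+u_*)$. Hence

$$K=\frac{1+1/\rho_*}{48}\sum_i\frac{(b_i-\rho_*a_i)_+^3}{b_i-a_i},\qquad\Gamma\log^2N=\frac{vK\log2}{u_*^2}\,J^2. \tag{8}$$

### B.2 Upper bounds

We record some consequences of (4). At inactive levels, $m_j\le CJ$. At active levels,

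$$m_j\lambda_j^2=2v\ell_j\{1+O(\lambda_j)\}\le CJ,\qquad\sum_{j\text{ active}}\lambda_j\le1. \tag{9}$$

**Proof of Theorem 3.2(b).** If the volatility is constant, Lemma B.1 bounds the probability that any coefficient survives by $\sum_j2^{j+1}e^{-\ell_j}=2/J$.

On a flat window, $|\hat\mu|\le|d|\,\mathbb I(|f|>\lambda_j)$. Hölder's inequality with exponent $\ell_j\ge2$ and Lemma B.1 give

$$r_j(I)\le CB^2\ell_j^2e^{-\ell_j}\le CB^22^{-j}. \tag{10}$$

On any window at an active level, $|\hat\mu-d|\le C\lambda_js$, so $r_j(I)\le CB^2(1+m_j\lambda_j^2)\le CB^2J$. At an inactive level, $r_j(I)=\mu^2\le B^2m_j\le CB^2J$. Each level has at most $M$ non-flat blocks, so Parseval's identity gives the result. □

**Proof of the upper bounds in Theorem 4.2.** By (10), $\sum_jF_j=O(J)$. By the preceding proof, the levels $j<j_0$ contribute $O(J)$ to $\sum_jE_j$. The inactive levels contribute at most $C\sum_{m_j\le CJ}m_j=O(J)$.

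Consider a window containing the $i$th jump at an active level $j\ge j_0$. We have

$$(|d|-u_*s)_+\le\sqrt{m_j}\,\beta_i(z)+|d-\mu|+|s-\nu|.$$

Therefore (3) gives

$$r_j(I)^{1/2}\le\frac{\lambda_j\sqrt{m_j}}{u_*}\,\beta_i(z)+C+e(I),\qquad e(I):=\big\|d\,\mathbb I(|d|\le\lambda_js)\big\|_2. \tag{11}$$

Suppose that $|\mu|>2\lambda_j\nu$. On the event $|d|\le\lambda_js$ we then have $|\mu|/2\le|d-\mu|+|s-\nu|$, and so $|d|\le3|d-\mu|+2|s-\nu|$. Hence $e(I)\le C$.

By (7), at most $C\lambda_jm_j$ non-flat windows have $|\mu|\le2\lambda_j\nu$. Each of them has $e(I)^2\le\lambda_j^2\,\mathbb Es^2\le CJ$. Using (9), we obtain

$$\sum_jm_j^{-1}\sum_I\{C+e(I)\}^2\le C\sum_j(1+J\lambda_j)=O(J),$$

where the sums run over active levels $j\ge j_0$ and non-flat windows.

For the first term in (11), we have $m^{-1}\sum_{i,l}\beta_i(l/m)^2\le K+C/m$. By (8) and (9), the corresponding weighted sum of squares is at most

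$$\frac K{u_*^2}\sum_{j\text{ active}}m_j\lambda_j^2+O(1)\le\Gamma\log^2N+O(KJ\log J)+O(1).$$

Minkowski's inequality and (6) now give $N\bar R_N(\hat g^+)=O(J)$ if $K=0$. If $K>0$, they give $N\bar R_N(\hat g^+)\le\{\Gamma+o(1)\}\log^2N$.

Omitting the last term of (3) leaves a hard thresholding rule and removes the first term of (11). This proves the upper bound in part (c). □

## C Optimality results

### C.1 General Haar-Fisz rules

Given a nonnegative Haar-Fisz rule, take $(V_j)$ from Theorem 3.1 and put

$$x_j=\sqrt{m_j}\,V_{j+1},\qquad q_j=\sqrt{m_j}\,(V_{j+1}-V_j).$$

For $j\ge1$,

$$q_j=x_j-\frac{x_{j-1}}{\sqrt2}=u_*x_j+\frac{x_j-x_{j-1}}{\sqrt2}. \tag{12}$$

A rule can avoid bias at one level by using a wide tube there. The next lemma shows that this gains at most a constant when all levels are added together.

**Lemma C.1** *Suppose that $K>0$, and put $Q=2^{-1/2}\sum_i\int_0^1\beta_ih_i$. Then*

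$$\sum_{j=j_0}^{J-1}E_j\ge K\sum_{j=j_0}^{J-1}x_j^2-2Q.$$

**Proof.** By (1),

$$|\hat\mu-(1-V_{j+1})d|\le(V_{j+1}-V_j)s. \tag{13}$$

Taking expectations and using (7), we find that the squared bias on a window containing the $i$th jump is at least $\{x_j\delta_i(z)-q_jh_i(z)\}_+^2$.

This function of $z$ vanishes at 0 and 1 and is convex on each half of $[0,1]$. Since $m_j$ is even, its trapezoidal sum on the grid $l/m_j$ is at least its integral. Hence

$$E_j\ge\sum_i\int_0^1(x_j\delta_i-q_jh_i)_+^2.$$

The Cauchy-Schwarz inequality and (12) give

$$(KE_j)^{1/2}\ge\sum_i\int_0^1\beta_i\,(x_j\delta_i-q_jh_i)=Kx_j-Q(x_j-x_{j-1}).$$

Since $\delta_i\le h_i$, we have $\beta_i\le h_i/\sqrt2$, and therefore $K\le Q$. The last display thus bounds $x_{j-1}$ by a convex combination:

$$x_{j-1}\le\Big(1-\frac KQ\Big)x_j+\frac KQ\Big(\frac{E_j}K\Big)^{1/2}.$$

Squaring and using convexity yields $E_j\ge Kx_j^2-Q(x_j^2-x_{j-1}^2)$. Sum over $j$ and use $x_{J-1}^2\le2$. □

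**Proof of the lower bound in Theorem 4.2(b).** It is enough to consider nonnegative rules along a sequence of sample sizes on which $N\bar R_N=O(J^2)$. Fix $0<\varepsilon<1/4$. Lemma C.1 gives $x_j=O(J)$ for $j\ge j_0$. Hence $V_{j+1}\to0$ uniformly for $j\le(1-\varepsilon)J$.

Put $\theta_j=(2vj\log2)^{1/2}$. We claim that, for large $N$,

$$q_j\ge(1-\varepsilon)\theta_j\qquad\text{whenever }\varepsilon J\le j\le(1-\varepsilon)J. \tag{14}$$

Suppose that this fails along a subsequence, at levels $j=j(N)$. Consider a flat window, scaled to have volatility 1. By (13),

$$|\hat\mu|\ge(1-V_{j+1})|d|-q_j\,s/\sqrt{m_j}.$$

On the event

$$d\ge(1-\varepsilon/2)\theta_j,\qquad s/\sqrt{m_j}\le1+\varepsilon/4,$$

it follows that $|\hat\mu|\ge\{\varepsilon/4-o(1)\}\theta_j\ge1$.

Here $m_j\ge N^\varepsilon$ and $\theta_j\asymp\sqrt J$. By moderate deviations, the first inequality in the event has probability $2^{-\{(1-\varepsilon/2)^2+o(1)\}j}$. By Bernstein's inequality, the second fails with probability at most $e^{-c_\varepsilon m_j}$. The event therefore has probability at least $2^{-(1-\varepsilon/2)j}$ for large $N$.

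At least half the windows are flat, so $F_j\ge c\,2^{\varepsilon j/2}\ge c\,2^{\varepsilon^2J/2}$. This contradicts $N\bar R_N=O(J^2)$ and proves (14).

Choose a fixed $L$ with $\sum_{l=0}^L2^{-l/2}\ge(1-\varepsilon)/u_*$. For $\varepsilon J+L\le j\le(1-\varepsilon)J$, iterating (12) gives

$$x_j\ge\sum_{l=0}^L2^{-l/2}q_{j-l}\ge\frac{(1-\varepsilon)^2\,\theta_{j-L}}{u_*}.$$

Consequently,

$$\sum_{j\ge j_0}x_j^2\ge\{(1-\varepsilon)^4(1-2\varepsilon)+o(1)\}\,\frac{v\log2}{u_*^2}\,J^2.$$

Apply Lemma C.1, (6) and (8), and let $\varepsilon\downarrow0$. □

**Proof of the lower bound in Theorem 4.2(c).** On a window $I$ of length $m$, the variable $G=\sum_{t\in I}Z_t^2$ is $\chi^2_m$ and is independent of $(Z_t^2/G)_{t\in I}$. For any Haar-Fisz rule, $\hat\mu=GT$, where $T$ is a function of the latter vector. Conditioning on $T$ gives

$$r_j(I)\ge\inf_{x\in\mathbb R}\mathbb E(Gx-\mu)^2=\frac{2\mu^2}{m+2}.$$

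By (7), $E_j\ge c$ for every $j\ge j_0$. Hence $N\bar R_N\ge cJ$. □

### C.2 Thresholding rules and classical rules

Throughout this subsection, $n=N^{1/3}$.

**Proof of Theorem 4.1(a).** Let $j=\lfloor J/2\rfloor$. By Corollary 3.1, either $\lambda_j=1$ or $\lambda_{j-1}=0$. In the first case level $j$ is deleted, and $E_j\ge cm_j$ by (7). In the second case level $j-1$ is kept, and $F_{j-1}\ge c2^j$. Either way, $N\bar R_N\ge c\sqrt N$.

Keeping all levels coarser than $j$ and deleting the others is a nonnegative hard rule. It has $N\bar R_N\le C(2^j+m_j)\le C\sqrt N$. □

**Proof of the upper bounds in Theorem 4.1(b) and (c).** For (b), take $\lambda_j=\min(1,n/m_j)$. If $\lambda_j<1$, then $\sum_{i<j}\lambda_i\le\lambda_j$. Condition (2) follows from $(1-\lambda_j)e^{\lambda_j}\le1$.

For (c), soft threshold $d_{j,k}$ at $n/\sqrt{m_j}$. Let $S$ and $\hat S$ be the sums of $Y$ and $\hat g$ over a block. We show by induction that $\hat S\ge(S-n)_+$, which is true at level 0. If a half of the block has data sum $S'$, its estimated sum is

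$$\hat S'=\tfrac12\big\{\hat S+\operatorname{sgn}(2S'-S)\,(|2S'-S|-n)_+\big\}.$$

This is nonnegative because $|2S'-S|\le S$. It is also at least $\tfrac12\{(S-n)+(2S'-S-n)\}=S'-n$. The induction continues down to single points, so the rule is nonnegative.

For both rules, $\mathbb E(\hat\mu-d)^2\le C\min(m_j,n^2/m_j)$ on every window. Hence $\sum_jE_j\le C(J+n)$.

On flat windows, both rules satisfy $r_j(I)\le C\min(1,m_j^2/n^4)$. For the classical rule, this follows from $\mathbb Ed^6\le C$. For the Haar-Fisz rule, the error is zero if $m_j\le n$. Otherwise, Lemma B.1 bounds it by

$$\|d\|_4^2\;\mathbb P(|f|>\lambda_j)^{1/2}\le Ce^{-cn^2/m_j}.$$

It follows that

$$\sum_jF_j\le C\sum_j\frac N{m_j}\min\Big(1,\frac{m_j^2}{n^4}\Big)\le\frac{CN}{n^2}.$$

Thus $N\bar R_N\le Cn$ for both rules. □

**Proof of the lower bound in Theorem 4.1(b).** With $P_j=\prod_{i<j}(1+\lambda_i)$, condition (2) gives

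$$\lambda_j\ge1-1/P_j,\qquad P_{j+1}-1\ge2(P_j-1).$$

Also $P_{j+1}-1\ge\lambda_j$. Put $p=\lfloor J/3\rfloor$ and $j=J-2p$, so that $\sqrt{m_j}=2^p$.

Suppose first that $\lambda_j\le2^{-p}$. Then $|\hat\mu|\ge(|d|-s/\sqrt{m_j})_+$. By the central limit theorem and the law of large numbers, $r_j(I)\ge c$ on flat windows. Hence $F_j\ge c2^j\ge cn$.

Otherwise, at level $i=j+p+1$ we have $P_i-1\ge2^p\lambda_j>1$, so $\lambda_i\ge1/2$. At this level $|\hat\mu|\le|d|/2$, and therefore $r_i(I)^{1/2}\ge|\mu|/2-C$. By (7), $E_i\ge cm_i=c2^{p-1}\ge cn$. □

**Proof of the lower bound in Theorem 4.1(c).** For $D\ne0$, define the fraction removed, $\gamma_{j,k}(D)$, by

$$\sqrt{m_j}\,\zeta_{j,k}\big(D/\sqrt{m_j}\big)=\{1-\gamma_{j,k}(D)\}D.$$

*Step 1: shrinkage passes to finer levels.* Apply the rule to data equal to $S>0$ at one time and to zero elsewhere. Use the blocks $I_j$ and signs $\epsilon_j$ of that time. Let $\gamma_j$ be the fraction removed on $I_j$, where $D=\epsilon_jS$. Write the sum of $\hat g$ over $I_j$ as $(1-e_j)S$.

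Then $e_0=0$ and $e_{j+1}=(e_j+\gamma_j)/2$. The sum of $\hat g$ over $I_j\setminus I_{j+1}$ is $(\gamma_j-e_j)S/2$, so nonnegativity gives $\gamma_j\ge e_j$. Thus $(e_j)$ is nondecreasing, and $\gamma_i\ge e_{j+1}\ge\gamma_j/2$ for $i>j$. In particular, whenever block $(i,k')$ lies in the left half of block $(j,k)$,

$$\gamma_{i,k'}(\pm S)\ge\tfrac12\gamma_{j,k}(S)\qquad\text{for all }S>0. \tag{15}$$

*Step 2: reduction to two levels.* Fix a jump with values $a<b$, and put $\Delta=b-a$. Choose levels $j$ and $i$ with

$$n^2\le m_j<2n^2,\qquad 6n/\Delta\le m_i<12n/\Delta.$$

For large $N$, $j_0\le j<i<J$. Let $\bar r_{j,k}$ be the error of coefficient $(j,k)$ averaged over shifts. Since $2^j\ge n/2$, it suffices to prove that, for every $k$,

$$\bar r_{j,k}+\sum_{k'}\bar r_{i,k'}\ge c, \tag{16}$$

where the sum is over the level-$i$ blocks in the left half of $(j,k)$. Put

$$\mathcal S=\{S\in[n,2n]:\gamma_{j,k}(S)\ge1/2\},$$

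and write $|\mathcal S|$ for its Lebesgue measure.

*Step 3: the case $|\mathcal S|\le n/2$.* The set $m_j^{-1/2}([n,2n]\setminus\mathcal S)$ lies in $[2^{-1/2},2]$ and has measure at least $2^{-3/2}$. On a flat window, Prohorov's theorem shows that $d$ falls in this set with probability at least $c$. When it does, $\hat\mu\ge d/2\ge2^{-3/2}$. Hence $\bar r_{j,k}\ge c$.

*Step 4: the case $|\mathcal S|>n/2$.* Write $m=m_i$. For $1\le l\le m/2$, take the window that contains the chosen jump and has $l$ points of volatility $b$. Let $T_l$ be the sum of $Y$ over the half containing those points, minus the sum over the other half. Then $T_l=\pm\sqrt m\,d$ and $\mathbb ET_l=\Delta l$.

The other half contributes a sum of $m/2$ iid variables, to which Prohorov's theorem applies. The first half is independent of it, and lies within $C\sqrt m$ of its mean with probability at least $1/2$. Conditioning on the first half gives

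$$\mathbb P(T_l\in H)\ge c|H|/\sqrt m-o(1),$$

uniformly in $l$ and in Borel sets $H\subset[\Delta l-\sqrt m,\,\Delta l+\sqrt m]$.

Let $H_l$ be the intersection of this interval with $\mathcal S$. Since $\Delta m/2\ge3n$, each point of $\mathcal S$ belongs to at least $c\sqrt m$ of the $H_l$. Therefore

$$\sum_l\mathbb P(T_l\in H_l)\ge c|\mathcal S|-o(m)\ge cn.$$

On the event $T_l\in H_l$, (15) shows that $\zeta_{i,k'}$ removes a fraction at least $1/4$. Hence, for large $N$,

$$\sqrt m\,|\hat\mu-\mu|\ge\Delta l-\tfrac34T_l\ge\tfrac14T_l-\sqrt m\ge n/8.$$

It follows that $\bar r_{i,k'}\ge N^{-1}\cdot cn\cdot n^2/(64m)\ge c/n$. There are $m_j/(2m_i)\ge cn$ indices $k'$, so (16) holds. □
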